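\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Dr}{\mathbb D}
\newcommand{\B}{\mathcal B}
\newcommand{\Hol}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Reachable states of space-time fractional equations]{Reachable states of space-time fractional parabolic equations on an interval and Bergman spaces on a rhombus}
\author{Claude}
\date{Autonomous unpublished manuscript}

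\keywords{Fractional Sturm--Liouville equation, fractional Laplacian, Caputo derivative, boundary control, reachable space, Bergman space, star graph}

\begin{abstract}
We determine the reachable space of two nonlocal diffusion equations with constant coefficients on an interval, with $L^2$ controls at both ends. The spatial operator, of order $2\alpha$, is a fractional Sturm--Liouville operator or the integral fractional Laplacian, and the Caputo time derivative has order $\gamma$. Assume that $1/2<\alpha<1$, $1/2<\gamma\le1$ and $2\alpha+\gamma>2$. We prove that the reachable fluxes of the first equation, and the reachable states of the second, form exactly a weighted Bergman space on a rhombus with angle $\pi(2-\gamma)/(2\alpha)$ at the ends of the interval. For the fractional heat equation ($\gamma=1$) the space is unweighted. If instead $2\alpha+\gamma\le2$, the reachable space grows strictly with time. Under the first set of assumptions we also characterize, for $\gamma<1$, the initial data that can be driven to zero at the final time, and we give a spectral description of the reachable space on a star graph with variable coefficients.
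\end{abstract}

\maketitle

\section{Introduction and problem setting}

This paper determines the final states that two boundary controls $v_0,v_1\in L^2(0,T)$ can produce in the space-time fractional Sturm--Liouville system
\begin{equation}\label{S}\tag{S}
\left\{\begin{array}{ll}
\Dc_t^\gamma y+\Dc^\alpha_{1^-}\Dr^\alpha_{0^+}y+qy=0&\text{in }(0,T)\times(0,1),\\
\Dr^\alpha_{0^+}y(\cdot,j)=v_j&\text{in }(0,T),\ j=0,1,\\
y(0,\cdot)=y^0&\text{in }(0,1),
\end{array}\right.
\end{equation}
and in its counterpart for the integral fractional Laplacian,
\begin{equation}\label{F}\tag{F}
\left\{\begin{array}{ll}
\Dc_t^\gamma y+(-\Delta)^\alpha y+qy=0&\text{in }(0,T)\times(0,1),\\
y=0&\text{in }(0,T)\times(\R\setminus[0,1]),\\
\Gamma(\alpha)\,(d^{1-\alpha}y)(\cdot,j)=v_j&\text{in }(0,T),\ j=0,1,\\
y(0,\cdot)=y^0&\text{in }(0,1).
\end{array}\right.
\end{equation}
The letters $\Dc$ and $\Dr$ stand for Caputo and Riemann--Liouville derivatives, and $d(x)=\min(x,1-x)$. The coefficient $q$ is a constant, positive in \eqref{S} and nonnegative in \eqref{F}. We always take $1/2<\alpha<1$ and $1/2<\gamma\le1$. For $\gamma\le1/2$ the final state of a general $L^2$ control is not defined, even for a single mode. Except in Proposition \ref{sharp}, we also assume that
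\begin{equation}\label{H}
2\alpha+\gamma>2 .
\end{equation}

Mophou, Moutamal and Warma \cite{MMW} studied the equation in \eqref{S}, with variable coefficients, in an edge and in a star graph. They constructed very-weak solutions for $L^2$ boundary controls and considered the no-regret tracking of a target. We ask which final targets such controls attain exactly.

For the classical heat equation this question goes back to Fattorini and Russell \cite{FR}. Martin, Rosier and Rouchon \cite{MRR} and Dard\'e and Ervedoza \cite{DE} showed that the answer involves holomorphic functions on a square. Using a half-line theorem of Aikawa, Hayashi and Saitoh \cite{AHS}, Hartmann, Kellay and Tucsnak \cite{HKT} placed the reachable space between the Smirnov and Bergman spaces of the square. Orsoni \cite{O} and Kellay, Normand and Tucsnak \cite{KNT} identified it with a sum of two Bergman spaces on sectors. Finally, Hartmann and Orsoni \cite{HO} proved that this sum is the Bergman space of the square. Lower order perturbations were treated in \cite{ELT}.

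Less is known for fractional equations. Micu and Zuazua \cite{MZ} found the threshold $\alpha=1/2$ for null controllability of the spectral fractional heat equation. Biccari, Warma and Zuazua \cite{BWZ} proved null controllability of \eqref{F} for $\gamma=1$, $q=0$ and $\alpha>1/2$, in any dimension. Hartmann and Koenig \cite{HK} used spaces of holomorphic functions in the control of the half-heat equation. For $\gamma<1$ there are results on approximate controllability \cite{Fu,W} and on the failure of null controllability \cite{LZ,CEM}. We know of no earlier identification of the boundary reachable space with a function space when the principal part is nonlocal.

To describe our results, let
\begin{equation}\label{rhombus}
\theta=\frac{\pi(2-\gamma)}{4\alpha},\qquad S_0=\{z\ne0:|\arg z|<\theta\},\qquad S_1=1-S_0,\qquad \Omega=S_0\cap S_1 .
\end{equation}
Condition \eqref{H} says that $\theta<\pi/2$, so $\Omega$ is a rhombus with diagonal $(0,1)$. Put
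\begin{equation}\label{sigma}
\sigma=\frac\alpha\gamma\quad\text{in case \eqref{S}},\qquad \sigma=1-\alpha+\frac\alpha\gamma\quad\text{in case \eqref{F}}.
\end{equation}
Let $y^0=0$ and $T>0$. Theorem \ref{main} states that the final fluxes $\Dr^\alpha_{0^+}y(T)$ of \eqref{S}, and the final states $y(T)$ of \eqref{F}, are exactly the holomorphic functions $f$ on $\Omega$ with
\[
\int_\Omega|f(z)|^2\dist(z,\partial\Omega)^{2\sigma-2}\,dA(z)<\infty .
\]
In particular, the reachable space of the fractional heat equation is the unweighted Bergman space of a rhombus with angle $\pi/(2\alpha)$. Formally setting $\alpha=\gamma=1$ gives the theorem of \cite{HO}.

As in \cite{HKT,O,KNT,HO}, we compare the interval with two half-lines and separate singularities. For the heat equation the comparison comes from the method of images or from sine series. Neither is available here, and a control at one end also acts at the other through algebraic tails. Three arguments overcome this. First, the half-line problem is a Mellin multiplier that has no zeros. Second, a bound on the real line for a solution of the stationary equation gives a Bergman bound in the whole rhombus, which shows that the error is compact. Third, the remaining finite-dimensional obstruction is excluded by letting the Green operator act on holomorphic functions.

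Section \ref{sec2} collects the facts we need on Bergman spaces. Section \ref{sec3} defines the final states and treats a moment problem. Section \ref{sec4} solves the half-line problem. Section \ref{sec5} contains the main theorem, the description of the initial data that can be driven to zero when $\gamma<1$, and the sharpness of \eqref{H}. Section \ref{sec6} gives a spectral description for the star graph of \cite{MMW}, and Section \ref{sec7} lists what remains open.

\section{Preliminaries}\label{sec2}

Functions are complex valued, and $\langle f,g\rangle=\int_0^1fg\,dx$. On the real line we write
\[
I_\pm^\mu f(x)=\frac1{\Gamma(\mu)}\int_0^\infty t^{\mu-1}f(x\mp t)\,dt,\qquad \Dr^\alpha_\pm=\pm\frac d{dx}I_\pm^{1-\alpha}.
\]
Extension by zero gives the operators $I^\mu_{0^+}$, $I^\mu_{1^-}$ and $\Dr^\alpha_{0^+}$ on $(0,1)$, and $\Dc^\alpha_{1^-}f=-I^{1-\alpha}_{1^-}f'$. We abbreviate
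\[
J=I^\alpha_{0^+},\qquad J^*=I^\alpha_{1^-},\qquad \omega(x)=x^{\alpha-1}/\Gamma(\alpha).
\]

The following facts are classical \cite{SKM}. If $y$ and $\Dr^\alpha_{0^+}y$ are integrable, then $y=c\,\omega+J\Dr^\alpha_{0^+}y$ with $c=I^{1-\alpha}_{0^+}y(0)$. Hence the energy space of \cite{MMW} is $H^\alpha_{0^+}=\C\omega+JL^2(0,1)$. The operator $J$ maps $L^2$ into the Sobolev space $H^\alpha(0,1)$ and $L^\infty$ into $C^\alpha$. Since $2\alpha>1$, it maps $C^\alpha$ functions vanishing at $0$ into $C^1[0,1]$. For compactly supported $g\in L^2(\R)$,
\begin{equation}\label{holder}
|I_-^\alpha g(x)-I_-^\alpha g(x')|\le C\|g\|_{L^2}|x-x'|^{\alpha-1/2},\qquad x,x'\in\R .
\end{equation}

\begin{definition}
For a convex open set $O\subsetneq\C$, let $\B_\sigma(O)$ be the Hilbert space of holomorphic functions in $L^2(O,\dist(z,\partial O)^{2\sigma-2}dA)$. We set $X=\B_\sigma(\Omega)$ and $\delta(z)=\dist(z,\partial\Omega)$. We denote by $\Hol$ the Banach space of functions continuous on $\overline\Omega$ and holomorphic in $\Omega$, and by $\Hol_0$ the subspace of those vanishing at $0$ and $1$.
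\end{definition}

Holomorphic functions are identified with their restrictions to the real axis. Note that $1/2<\sigma<2$, so that $\Hol\subset X$.

\begin{lemma}\label{bergman}
\begin{enumerate}[(a)]
\item For $f\in X$ and $0<x<1$, $|f(x)|\le C\|f\|_Xd(x)^{-\sigma}$. For convex $O\supset\Omega$, the restriction $\B_\sigma(O)\to X$ is bounded uniformly in $O$.
\item $\Hol_0$ is dense in $X$.
\item $\|e^{-rz}\|_X\le C(1+r)^{-\sigma}$ for $r>0$. If $|p|\ge1$ and $|\arg p|=\pi/2-\theta$, then $\|e^{-pz}\|_X\le C|p|^{1/2-\sigma}$.
\item A function $f$ belongs to $\B_\sigma(S_0)$ if and only if $x^\sigma f\in L^2(\R_+,dx/x)$ and its Mellin transform $\widetilde f(z)=\int_0^\infty x^{z-1}f\,dx$ satisfies
\[
\int_\R|\widetilde f(\sigma+i\xi)|^2e^{2\theta|\xi|}(1+|\xi|)^{1-2\sigma}d\xi<\infty .
\]
This integral is equivalent to the squared norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The pointwise bound is the mean value inequality. If $Q$ is a Whitney square of $O$ with side $l$, then $\int_{Q\cap\Omega}\delta^{2\sigma-2}\le Cl^{2\sigma}$. For $\sigma\ge1$ this holds because $\delta\le Cl$ on $Q\cap\Omega$. For $\sigma<1$ it follows by integrating the powers of the distances to the four sides. Apply the mean value inequality on each $Q$ and sum.

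(b) By (a), the functions $f(\frac12+t(z-\frac12))\in\Hol$ are bounded in $X$ as $t\uparrow1$, so they converge weakly to $f$. For $f\in\Hol$ we have $z^\epsilon(1-z)^\epsilon f\to f$ in $X$ as $\epsilon\downarrow0$.

(c) Use as coordinates the distances $t_1,t_2\in(0,l)$ to the lines carrying the two sides through $0$. Then $\delta=\min(t_1,t_2,l-t_1,l-t_2)$ and $|e^{-rz}|=e^{-cr(t_1+t_2)}$, while $|e^{-pz}|$ is $e^{-|p|t_1}$ or $e^{-|p|t_2}$. Both bounds follow by integration.

(d) For $F(\zeta)=e^{\sigma\zeta}f(e^\zeta)$ the squared norm is equivalent to $\int_{-\theta}^\theta(\theta-|\phi|)^{2\sigma-2}\|F(\cdot+i\phi)\|^2_{L^2(\R)}d\phi$. Now apply the Paley--Wiener theorem for strips.
\end{proof}

For $\sigma=1$ the next lemma is a case of the results of Hartmann and Orsoni \cite{HO}. We also use the $\bar\partial$ equation, with an explicit kernel that accommodates the weights.

\begin{lemma}\label{separation}
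$X=\B_\sigma(S_0)|_\Omega+\B_\sigma(S_1)|_\Omega$.
\end{lemma}

\begin{proof}
One inclusion is Lemma \ref{bergman}(a). Let $f\in X$, and let $z_\pm=\frac12(1\pm i\tan\theta)$ be the nonreal vertices. For small $\epsilon$, the lens
\[
K=\{z\in\Omega:\ |\re z-\tfrac12|\le\epsilon(\tfrac14\tan^2\theta-(\im z)^2)\}
\]
approaches $\partial\Omega$ only at $z_\pm$, and does so nontangentially. Take $\chi\in C^\infty(\Omega;[0,1])$ equal to $1$ to the left of $K$ and to $0$ to its right, with $|\nabla\chi|\le C/\delta$. For $z\in S_0\cup S_1$ set
\[
u_\pm(z)=\frac1\pi\int_{K\cap\{\pm\im\zeta>0\}}\frac{f\bar\partial\chi(\zeta)}{z-\zeta}\left(\frac{4(z-z_\pm)(\zeta-z_\pm)}{(z+\zeta-2z_\pm)^2}\right)^2dA(\zeta).
\]

We estimate $u_+$. The open cone at $z_+$ opposite to $\Omega$ does not meet $S_0\cup S_1$, and $2z_+-\zeta$ lies in a strictly narrower cone. Therefore $|z+\zeta-2z_+|\ge c(|z-z_+|+|\zeta-z_+|)$. Let $A_n=\{2^{-n-1}<|z-z_+|\le2^{-n}\}$, and let $a_n$ be the supremum of $2^{-n\sigma}|f|$ over the part of $A_n$ in the domain of integration. The mean value inequality gives $\sum a_n^2\le C\|f\|_X^2$. Moreover,
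\[
2^{-l\sigma}\sup_{A_l\cap(S_0\cup S_1)}|u_+|\le C\sum_n2^{-(2-\sigma)|l-n|}a_n,\qquad l\in\mathbb Z,
\]
and the right side is square summable in $l$. Since $\int_{A_l\cap S_j}\dist(z,\partial S_j)^{2\sigma-2}\le C2^{-2l\sigma}$, the function $u_+$ lies in the weighted $L^2$ spaces of both sectors. The same holds for $u_-$.

The squared factor is holomorphic in $z$ and equals $1$ at $z=\zeta$. Thus $u=u_++u_-$ satisfies $\bar\partial u=f\bar\partial\chi$. Extend $\chi f$ by zero to $S_0$ and $(1-\chi)f$ by zero to $S_1$. Then $\chi f-u\in\B_\sigma(S_0)$ and $(1-\chi)f+u\in\B_\sigma(S_1)$, and their sum on $\Omega$ is $f$.
\end{proof}

\begin{lemma}\label{Jcompact}
The operators $J$ and $J^*$ are compact on $\Hol$, and $J^*\omega\in\Hol$.
\end{lemma}

\begin{proof}
The holomorphic extension of $Jf$ is $\Gamma(\alpha)^{-1}\int_0^z(z-\zeta)^{\alpha-1}f(\zeta)\,d\zeta$. Let $z,z'\in\overline\Omega$ with $\re z\ge\re z'$, and integrate along $[0,z']\cup[z',z]$. For $\zeta\in[0,z']$, the angle between $z'-\zeta$ and $z-z'$ is at most $\pi/2+\theta<\pi$. With $t=|z'-\zeta|$, this gives
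\[
|(z-\zeta)^{\alpha-1}-(z'-\zeta)^{\alpha-1}|\le C\min(t^{\alpha-1},|z-z'|t^{\alpha-2}).
\]
Hence $|Jf(z)-Jf(z')|\le C\|f\|_\infty|z-z'|^\alpha$, and the Arzel\`a--Ascoli theorem applies. The operator $J^*$ is obtained from $J$ by $z\mapsto1-z$. Finally, $J^*\omega$ is a multiple of $(1-z)^\alpha\int_0^1t^{\alpha-1}(z+t(1-z))^{\alpha-1}dt$, whose integrand is dominated by $t^{2\alpha-2}$.
\end{proof}

\section{The state equations and a moment problem}\label{sec3}

\subsection{Final states and their profiles}

In case \eqref{S}, let $A_0$ be the self-adjoint operator of the form $\int_0^1|\Dr^\alpha_{0^+}y|^2$ on $H^\alpha_{0^+}$. Its kernel is $\C\omega$. We choose a real orthonormal eigenbasis $(\varphi_n)_{n\ge0}$ with eigenvalues $0=\mu_0<\mu_1\le\cdots$, and set
\[
\mathcal O\varphi=\big(-I^{1-\alpha}_{0^+}\varphi(0),\ I^{1-\alpha}_{0^+}\varphi(1)\big).
\]
In case \eqref{F}, let $A_0$ be the operator of the form $\int_\R|(-\Delta)^{\alpha/2}y|^2$ on $V=\{y\in H^\alpha(\R):y=0\text{ outside }(0,1)\}$. Its eigenpairs are $(\mu_n,\varphi_n)_{n\ge1}$, and
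\[
\mathcal O\varphi=\Gamma(1+\alpha)\big((\varphi/d^\alpha)(0),\ (\varphi/d^\alpha)(1)\big).
\]

In both cases put $\lambda_n=\mu_n+q$, $\mathbf b_n=\mathcal O\varphi_n$ and $e_\lambda(t)=t^{\gamma-1}E_{\gamma,\gamma}(-\lambda t^\gamma)$. Solutions are understood by transposition, as in \cite{MMW,BWZ}. Their coefficients solve $\Dc_t^\gamma y_n+\lambda_ny_n=\mathbf b_n\cdot v$, so that
\begin{equation}\label{duhamel}
y_n(T)=E_{\gamma,1}(-\lambda_nT^\gamma)\,y^0_n+\mathbf b_n\cdot\int_0^Te_{\lambda_n}(t)\,v(T-t)\,dt .
\end{equation}
A \emph{state} is a sequence of coefficients. The \emph{reachable space} $\mathcal R_T$ is the set of states \eqref{duhamel} with $y^0=0$ and $v\in L^2(0,T)^2$. As for the heat equation, these states need not lie in $L^2(0,1)$. To identify them with functions we introduce a Green operator $G$ and an orthonormal basis $(\psi_n)_{n\ge1}$ of $L^2(0,1)$ with $G\psi_n=\psi_n/\mu_n$.

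In case \eqref{S}, the closed operator $\Dr^\alpha_{0^+}$ maps $H^\alpha_{0^+}$ onto $L^2$. Its adjoint is $J^*g\mapsto g$, defined on $V:=\{J^*g:g\in L^2,\ J^*g(0)=0\}$. We take $\psi_n=\mu_n^{-1/2}\Dr^\alpha_{0^+}\varphi_n$ and $G=(\Dr^\alpha_{0^+}(\Dr^\alpha_{0^+})^*)^{-1}$. Explicitly,
\begin{equation}\label{GS}
G=\Pi J^*J,\qquad \Pi f=f-f(0)\,\frac{J^*\omega}{J^*\omega(0)} .
\end{equation}

In case \eqref{F} we take $\psi_n=\varphi_n$ and $G=A_0^{-1}$. By \cite{BGR}, the Green function of $(0,l)$ is
\[
\frac{|x-x'|^{2\alpha-1}}{4^\alpha\Gamma(\alpha)^2}\int_0^r\frac{t^{\alpha-1}\,dt}{\sqrt{1+t}},\qquad r=\frac{4xx'(l-x)(l-x')}{l^2(x-x')^2}.
\]
Its derivative in $l$ is $\Gamma(\alpha)^{-2}l^{-2\alpha}(xx')^\alpha((l-x)(l-x'))^{\alpha-1}$. Integrating from $\max(x,x')$ to $1$ gives
\begin{equation}\label{GF}
Gf=x^\alpha J^*\big(x^{-2\alpha}J(x^\alpha f)\big).
\end{equation}
Let $\mathfrak m_0(x)=\omega(x)(1-x)^\alpha$ and $\mathfrak m_1(x)=\mathfrak m_0(1-x)$, extended by zero. These are the Martin functions, and $(-\Delta)^\alpha\mathfrak m_j=0$ in $(0,1)$; see \cite{Ab}. Formula \eqref{GF} at $x=1$ and symmetry give $\mathbf b_{n,j}=\mu_n\langle\mathfrak m_j,\varphi_n\rangle$.

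In both cases $V$ is the form domain of $G^{-1}$, and $C_c^\infty(0,1)\subset V\hookrightarrow C[0,1]$. Let $\varepsilon=2\alpha-1$ in case \eqref{S} and $\varepsilon=\alpha$ in case \eqref{F}. The next lemma does not use \eqref{H}.

\begin{lemma}\label{spectral}
\begin{enumerate}[(a)]
\item $\mu_n\asymp n^{2\alpha}$.
\item $\mathcal O$ is injective on each eigenspace of $A_0$.
\item $|\psi_n|\le C_nd^\varepsilon$. If $f\in L^1(d^\varepsilon dx)$ and $\langle f,\psi_n\rangle=0$ for all $n$, then $f=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Up to one dimension, the form domain of $A_0$ embeds in $H^\alpha(0,1)$. The min-max principle then gives the lower bound. For the upper bound, test with the span of $\sin\pi x,\dots,\sin n\pi x$, and use that the form is at most $\|y\|_{L^2}^{2-2\alpha}\|y'\|_{L^2}^{2\alpha}$ on $H_0^1$.

(b) It suffices to consider a real eigenfunction $\varphi$, with eigenvalue $\mu$, such that $\mathcal O\varphi=0$. In case \eqref{F}, the Pohozaev identity of Ros-Oton and Serra \cite{RS} reads $2\alpha\mu\|\varphi\|^2_{L^2}=\Gamma(1+\alpha)^2(\varphi/d^\alpha)^2(1)$, so $\varphi=0$.

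In case \eqref{S} we have $\mu>0$, because $\mathcal O\omega\ne0$. Put $u=\Dr^\alpha_{0^+}\varphi$. Then $\varphi=Ju$, $u=\mu J^*\varphi$ and $u(0)=u(1)=0$. The mapping properties of $J$ give $\varphi\in C^1[0,1]$ and
\[
u'=\mu J^*\varphi'-\mu\varphi(1)\,\omega(1-x)\in L^2,\qquad x\varphi'=\alpha\varphi+J(xu').
\]
Pairing the first identity with $u$ yields $0=-\mu\varphi(1)^2/2$. Pairing the second with $\mu\varphi$ then yields $-\mu\|\varphi\|^2/2=\alpha\mu\|\varphi\|^2-\|u\|^2/2$. Since $\|u\|^2=\mu\|\varphi\|^2$, we get $\varphi=0$.

(c) We have $|Gh|\le C\|h\|_\infty d^\varepsilon$. In case \eqref{F} this follows from \eqref{GF}. In case \eqref{S}, $Gh=J^*g$ with $|g|\le C\|h\|_\infty x^{\alpha-1}$ and $J^*g(0)=0$. Near $1$ the bound is immediate, and near $0$ it follows from
\[
\int_0^\infty|\one_{t>x}(t-x)^{\alpha-1}-t^{\alpha-1}|\,t^{\alpha-1}dt=Cx^{2\alpha-1}.
\]
This proves the bound on $\psi_n$.

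If all $\langle f,\psi_n\rangle$ vanish, then $\langle f,Gh\rangle=0$ for $h\in V$ by density, and for all bounded $h$ by dominated convergence. Every $\chi\in C_c^\infty(0,1)$ with $\langle\chi,x^{-1-\alpha}\rangle=0$ has the form $Gh$ with $h$ bounded. In case \eqref{F} take $h=(-\Delta)^\alpha\chi$. In case \eqref{S}, $g=\Dr_-^\alpha\chi$ is smooth and $g(0)=0$, so take $h=I^{1-\alpha}_{0^+}g'$. Hence $f=cx^{-1-\alpha}$, and $f\in L^1(d^\varepsilon dx)$ forces $c=0$.
\end{proof}

\begin{definition}
A state $(y_n)$ has the \emph{profile} $f\in L^1(d^\varepsilon dx)$ if, for all $n\ge1$,
\[
\langle f,\psi_n\rangle=\sqrt{\mu_n}\,y_n\ \text{ in case \eqref{S}},\qquad \langle f,\psi_n\rangle=y_n\ \text{ in case \eqref{F}}.
\]
\end{definition}

The profile is unique by Lemma \ref{spectral}(c). In case \eqref{F} it is the state itself, viewed as a function. In case \eqref{S} it is the flux: the profile of $y\in H^\alpha_{0^+}$ is $\Dr^\alpha_{0^+}y$. A state of \eqref{S} is determined by its profile and by its coefficient $y_0$ along $\omega$. Since $\gamma>1/2$, we have $\sigma<1+\varepsilon$, and so $X\hookrightarrow L^1(d^\varepsilon dx)$.

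\subsection{The moment problem}

We write $w_\tau=(i\tau)^\gamma$ for $\tau\in\R$. For $\gamma=1$, the independence of $T$ below is a classical property of sums of real exponentials \cite{Sch}.

\begin{proposition}\label{moment}
Let $\Lambda\subset(0,\infty)$ be an increasing sequence whose $n$-th term is at least $C^{-1}n^{2\alpha}$, and let $c>-\min\Lambda$. Set $\M=\{(\int_0^Te_\lambda g\,dt)_{\lambda\in\Lambda}:g\in L^2(0,T)\}$.
\begin{enumerate}[(a)]
\item The space $\M$ does not depend on $T$, and
\[
\M=\Big\{\Big(\int_{|\tau|>1}\frac{g(\tau)\,d\tau}{\lambda+c+w_\tau}\Big)_{\lambda\in\Lambda}:\ g\in L^2(\R)\Big\}.
\]
\item $\M$ contains the finitely supported sequences and is invariant under multiplication by $1/\lambda$.
\item If $\gamma<1$, multiplication by $(\lambda+c)E_{\gamma,1}(-\lambda T^\gamma)$ is a bijection of $\M$.
\end{enumerate}
\end{proposition}

\begin{proof}
To a finitely supported sequence $(a_\lambda)$ we attach
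\[
f=\sum a_\lambda e_\lambda,\qquad r(w)=\sum\frac{a_\lambda}{\lambda+w},\qquad \|r\|_c^2=\int_\R|r(c+w_\tau)|^2d\tau .
\]
The last integral is finite because $\gamma>1/2$. The Laplace transform of $f$ is $r(s^\gamma)$, so $\|r\|_0^2=2\pi\|f\|^2_{L^2(0,\infty)}$. Let $\Sigma_c=\{c+w_\tau:\tau\in\R\}$, a union of two rays. Put $\varrho=1/(2\alpha)$. By \eqref{H}, $\varrho(2-\gamma)<1$.

{\bf Step 1.} The product $Q(w)=\prod(1+w/\lambda)$ satisfies $|Q(w)|\le Ce^{C|w|^\varrho}$. By the Cauchy--Schwarz inequality, the entire function $R(w)=\int_c^wQr$ is bounded on $\Sigma_c$ by $Ce^{C|w|^\varrho}\|r\|_c$. The two sectors bounded by $\Sigma_c$ have openings $\pi\gamma$ and $\pi(2-\gamma)$, both less than $\pi/\varrho$. Apply the maximum principle in them to $R(w)\exp(-C'(\pm(w-c))^\varrho)$ with $C'$ large. Cauchy's estimate then gives
\begin{equation}\label{Qr}
|Q(w)r(w)|\le Ce^{C|w|^\varrho}\|r\|_c,\qquad w\in\C .
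\end{equation}
For $|\arg w|\le3\pi/4$ we have $|1+w/\lambda|\ge\max(2^{-1/2},1-|w|/\lambda)$, so that $1/|Q(w)|\le Ce^{C|w|^\varrho}$. Therefore
\begin{equation}\label{rbound}
|r(w)|\le Ce^{C|w|^\varrho}\|r\|_c,\qquad|\arg w|\le3\pi/4 .
\end{equation}

{\bf Step 2.} We show that $\|r\|_{c'}\le C\|r\|_c$ for any other $c'>-\min\Lambda$. Assume $\|r\|_c=1$. Bounded values of $\tau$ are covered by \eqref{Qr}. For large $L=|w_\tau|$, the point $w=c'+w_\tau$ is at a fixed distance from its projection $w^*$ on $\Sigma_c$. Consider the half-disc containing $w$ with center $w^*$, radius $L/4$ and diameter $D\subset\Sigma_c$. Its arc has harmonic measure $O(1/L)$ at $w$, and $\log|r|^2\le\log L^{-3}+CL$ there by \eqref{rbound}. Subharmonicity of $\log|r|$ and Jensen's inequality give
\[
|r(w)|^2\le CL^{-3}+C\int_D\frac{|r(\zeta)|^2\,|d\zeta|}{1+|\zeta-w^*|^2}.
\]
Integrate against $d\tau=\gamma^{-1}L^{1/\gamma-1}dL$ and use that $|\zeta-c|\asymp L$ on $D$. This proves the claim.

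Omitting $|\tau|\le1$ from $\|r\|_c$ gives an equivalent norm. Otherwise there would be $r_k$ with $\|r_k\|_c=1$ tending to zero in $L^2$ on $|\tau|>1$. By \eqref{Qr} and Montel's theorem, $Qr_k\to0$ locally uniformly, which is a contradiction.

{\bf Step 3.} Let $\mathcal L$ consist of the rays $\arg s=\pm3\pi/4$, oriented upwards. Then $f(t)=\frac1{2\pi i}\int_{\mathcal L}e^{st}r(s^\gamma)\,ds$. Since $\gamma\varrho<1$, \eqref{rbound} shows that the functions $f$ with $\|r\|_0\le1$ form a normal family in $|\arg t|<\pi/4$, and that they satisfy $|f(t)|\le C/t$ for $t\ge1$. If such functions tend to zero in $L^2(0,T)$, they tend to zero locally uniformly, and hence in $L^2(0,\infty)$. Thus $\|f\|_{L^2(0,T)}\asymp\|r\|_0$.

By the Riesz representation theorem, each of the two spaces in (a) consists of the sequences $m$ with $|\sum a_\lambda m_\lambda|\le C_m\|r\|_0$ for all $(a_\lambda)$. This proves (a), and identifies $\M$ with the dual of the space $\mathcal K$ obtained by completing the functions $r$ in this norm. At $w=-\lambda$, \eqref{Qr} gives $|a_\lambda|\le C_\lambda\|r\|_0$. So the finitely supported sequences lie in $\M$.

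{\bf Step 4.} Let $\zeta=s^\gamma$ with $s\in\mathcal L$, where $s=0$ is allowed. Multiplying $a_\lambda$ by $1/(\lambda+\zeta)$ replaces $r$ by $(r(w)-r(\zeta))/(\zeta-w)$. On $\Sigma_1$ we have $|\zeta-w|\ge|w|/C$ and $|w|\ge1$. Hence this operator has norm at most $Ce^{C|\zeta|^\varrho}$ on $\mathcal K$. It is compact: bounded sets of functions $r$ are normal near $\Sigma_1$, and $1/(\zeta-w)\to0$ at infinity. Its transpose is multiplication by $1/(\lambda+\zeta)$ on $\M$. Taking $\zeta=0$ completes (b).

For $\gamma<1$, Hankel's formula gives
\[
\lambda E_{\gamma,1}(-\lambda T^\gamma)=\frac{T^{-\gamma}}{\Gamma(1-\gamma)}-\frac1{2\pi i}\int_{\mathcal L}\frac{e^{sT}s^{2\gamma-1}}{\lambda+s^\gamma}\,ds .
\]
The integral converges in operator norm on $\M$. After multiplying by $1+c/\lambda$, we see that the operator in (c) is a nonzero multiple of the identity plus a compact operator. It is injective because $E_{\gamma,1}>0$ on the negative axis. Hence it is bijective.
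\end{proof}

\section{The problem in a half-line}\label{sec4}

We use the Wiener--Hopf factor
\[
P(p)=\exp\Big(\frac1\pi\int_0^\infty\frac{p\log(1+\xi^{2\alpha})}{p^2+\xi^2}\,d\xi\Big),\qquad\re p>0 .
\]
It is the outer function with $P(i\xi)P(-i\xi)=1+|\xi|^{2\alpha}$. It is continuous on the closed half-plane, $|P(p)|\asymp(1+|p|)^\alpha$, $P(0)=1$, and $P(p)/p^\alpha\to1$ as $p\to+\infty$. For $0\le\nu\le2$ and $1-\alpha<\re z<1+2\alpha$, define
\[
\rho(r)=\frac{\sin\pi\alpha}\pi\,\frac{r^{2\alpha}P(r)}{1+2r^{2\alpha}\cos\pi\alpha+r^{4\alpha}},\qquad
U_\nu(x)=\int_0^\infty e^{-xr}r^{-\nu}\rho(r)\,dr,\qquad M(z)=\int_0^\infty r^{-z}\rho(r)\,dr .
\]
These objects are known from the study of suprema of stable processes. See \cite{KMR} for the Laplace representation, and \cite{Ku} for the Mellin transform and its functional equations. A related factorization is used for fractional Sturm--Liouville eigenfunctions in \cite{CK}. We derive the properties that we need.

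In $\re r>0$ the function $\rho$ is meromorphic. Its only poles are simple and lie at $e^{\pm i\phi_0}$, where $\phi_0=\pi/(2\alpha)-\pi/2$. On closed subsectors, $\rho=O(|r|^{2\alpha})$ at $0$ and $\rho=O(|r|^{-\alpha})$ at infinity.

\begin{lemma}\label{profiles}
\begin{enumerate}[(a)]
\item $U_\nu$ is holomorphic in the sector $|\arg x|<\pi/(2\alpha)$, and $|U_\nu(x)|\le C|x|^{\nu-1-2\alpha}$ on closed subsectors. The functions $x^{1-\alpha}U_0$, $U_\alpha$ and $U_1$ are bounded on bounded parts of the whole sector.
\item $U_1(0)=U_{1+\alpha}(0)=1$. On $(0,\infty)$ we have $I_-^\mu U_\nu=U_{\nu+\mu}$ for $\nu+\mu\le2$, and
\[
I^{1-\alpha}_{0^+}U_0=U_{1+\alpha},\qquad U_0=\omega-I^\alpha_{0^+}U_\alpha,\qquad I^\alpha_{0^+}U_{1+\alpha}=1-U_1 .
\]
The extension of $U_0$ by zero satisfies $(-\Delta)^\alpha U_0+U_0=0$ in $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), rotate the ray of integration to $\arg r=\pm\phi$ with $\phi<\phi_0$. To reach the boundary of the sector, take $\phi$ slightly larger than $\phi_0$. This adds a residue, which is an entire function of $x$.

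For (b), continue $1/P$ to $\C\setminus(-\infty,0]$ by $1/P(p)=P(-p)/(1+(\mp ip)^{2\alpha})$ for $\re p<0$ and $\pm\im p>0$. Its boundary values at $-r\pm i0$ are $P(r)/(1+r^{2\alpha}e^{\pm i\pi\alpha})$. Cauchy's formula in the slit plane gives
\begin{equation}\label{stieltjes}
\frac1{P(p)}=\int_0^\infty\frac{\rho(r)}{p+r}\,dr,\qquad\frac{p^{\alpha-1}}{P(p)}=\int_0^\infty\frac{r^{-1-\alpha}\rho(r)}{p+r}\,dr .
\end{equation}
These are the Laplace transforms of $U_0$ and $U_{1+\alpha}$. Hence $I^{1-\alpha}_{0^+}U_0=U_{1+\alpha}$. The limits $p\to0$ and $p\to\infty$ give the two values at $0$. The other identities follow from $I_-^\mu e^{-rx}=r^{-\mu}e^{-rx}$, $U_{1+\alpha}'=-U_\alpha$ and $U_1'=-U_0$. Finally, $(-\Delta)^\alpha U_0+U_0$ has Fourier transform $P(-i\xi)$, so it is supported in $(-\infty,0]$.
\end{proof}

\begin{lemma}\label{zerofree}
$M$ has no zeros in $1-\alpha<\re z<1+2\alpha$. On each vertical line of this strip, $|M(z)|\asymp e^{-\phi_0|\im z|}$.
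\end{lemma}

\begin{proof}
Rotating the ray past the pole $e^{-i\phi_0}$ gives $M(z)=ae^{i\phi_0z}(1+o(1))$ as $\im z\to+\infty$, uniformly on closed substrips, with $a\ne0$. Also $M(\bar z)=\overline{M(z)}$. It remains to exclude zeros.

Compute $\int_0^\infty p^{\alpha-1-z}P(p)^{-1}dp$ from each formula in \eqref{stieltjes}. This gives
\begin{equation}\label{functional}
M(z+1+\alpha)=\frac{\sin\pi z}{\sin\pi(z+1-\alpha)}\,M(z+1-\alpha),\qquad0<\re z<\alpha .
\end{equation}
For all but countably many $c\in(0,\alpha)$, $M$ has no zeros on the lines $\re z=c+1\pm\alpha$. Apply the argument principle to tall rectangles between these lines. Along an upward line $\re z=c'\in(0,1)$, the argument of $\sin\pi z$ changes by $\pi(1-2c')$. By \eqref{functional}, the two vertical sides therefore contribute $2\pi(1-\alpha)$ in the limit. Each horizontal side contributes $-2\alpha\phi_0=-\pi(1-\alpha)$. The total is zero, so there are no zeros between the lines. As $c$ varies, these substrips cover the whole strip.
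\end{proof}

For $w=w_\tau\ne0$ put $\kappa=w^{1/(2\alpha)}$ and $k=|\kappa|$. Then $\arg\kappa=\pm\vartheta$, where $\vartheta=\pi\gamma/(4\alpha)<\pi/2$, and $\vartheta+\theta=\pi/(2\alpha)$. The half-line solutions attached to the two ends are
\begin{equation}\label{Z}
\begin{array}{lll}
Z_w^0(x)=U_\alpha(\kappa x)/U_\alpha(0),&\quad Z_w^1(x)=U_1(\kappa(1-x))&\quad\text{in case \eqref{S}},\\[2pt]
Z_w^0(x)=\kappa^{1-\alpha}U_0(\kappa x),&\quad Z_w^1(x)=Z_w^0(1-x)&\quad\text{in case \eqref{F}}.
\end{array}
\end{equation}
The dilated forms of the identities in Lemma \ref{profiles}(b) hold for these complex $\kappa$ by analytic continuation.

\begin{proposition}\label{halfline}
The map
\[
\Phi_0(g_0,g_1)=\sum_{j=0}^1\int_\R g_j(\tau)Z^j_{w_\tau}\,d\tau,
\]
defined for $g_j\in L^2$ with compact support in $\R\setminus\{0\}$, extends to a bounded operator from $L^2(\R)^2$ onto $X$.
\end{proposition}

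\begin{proof}
By Lemmas \ref{bergman}(a) and \ref{separation}, it suffices to show that the $j$-th term maps $L^2(\R)$ boundedly onto $\B_\sigma(S_j)$. Up to a reflection and a constant, this term is
\[
f(x)=\int_\R g(\tau)\,\kappa^{\sigma-\alpha/\gamma}U_\nu(\kappa x)\,d\tau,\qquad\nu\in\{0,\alpha,1\}.
\]
In each case $1-\alpha<\sigma+\nu<1+2\alpha$, because $\gamma>1/2$. Put $g_\pm(k)=k^{\alpha/\gamma}g(\pm k^{2\alpha/\gamma})$ and $\widehat g_\pm(\xi)=\int_0^\infty g_\pm(k)k^{-i\xi}dk/k$. The map $g\mapsto(\widehat g_+,\widehat g_-)$ extends to an isomorphism from $L^2(\R)$ onto $L^2(\R)^2$. The Mellin transform of $U_\nu(\kappa\,\cdot)$ is $\kappa^{-z}\Gamma(z)M(z+\nu)$. Hence, for $z=\sigma+i\xi$ and some constants $c_\pm\ne0$,
\[
\widetilde f(z)=\Gamma(z)M(z+\nu)\big(c_+e^{\vartheta\xi}\widehat g_+(\xi)+c_-e^{-\vartheta\xi}\widehat g_-(\xi)\big).
\]
The bracket ranges over $e^{\vartheta|\xi|}L^2(\R)$. By Stirling's formula and Lemma \ref{zerofree},
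\[
|\Gamma(z)M(z+\nu)|\,e^{\vartheta|\xi|}\asymp(1+|\xi|)^{\sigma-1/2}e^{-\theta|\xi|}.
\]
The conclusion follows from Lemma \ref{bergman}(d).
\end{proof}

\section{The reachable space in a single edge}\label{sec5}

We can now state the main theorem.

\begin{theorem}\label{main}
Let $1/2<\alpha<1$, $1/2<\gamma\le1$, $2\alpha+\gamma>2$ and $T>0$. Let $\Omega$ and $\sigma$ be given by \eqref{rhombus} and \eqref{sigma}. For each of the systems \eqref{S} and \eqref{F}, a state belongs to $\mathcal R_T$ if and only if it has a profile $f\in\B_\sigma(\Omega)$. Thus
\[
\begin{array}{ll}
\mathcal R_T=\{y:\ \Dr^\alpha_{0^+}y\in\B_{\alpha/\gamma}(\Omega)\}&\quad\text{for \eqref{S}},\\[3pt]
\mathcal R_T=\B_{1-\alpha+\alpha/\gamma}(\Omega)&\quad\text{for \eqref{F}},
\end{array}
\]
where $\Dr^\alpha_{0^+}y$ denotes the profile. The least $L^2$ norm of a control reaching the state is equivalent to $|y_0|+\|f\|_X$ for \eqref{S} and to $\|f\|_X$ for \eqref{F}, with constants depending on $T,\alpha,\gamma,q$.
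\end{theorem}

\subsection{Holomorphic extension of stationary solutions}

In this subsection and the next, $w=w_\tau$ with $|\tau|\ge1$, so that $k\ge1$. Constants do not depend on $\tau$. We write $L_w=(-\Delta)^\alpha+w$.

\begin{lemma}\label{extension}
Let $W\in C(\R)$ satisfy $\int_\R W\,L_w\phi=0$ for all $\phi\in C_c^\infty(0,1)$, and
\begin{equation}\label{Wbound}
|W(x)|\le C_0(k^{-1}+|x-l|)^\alpha,\qquad x\in\R,\quad l=0,1 .
\end{equation}
Then $W|_{(0,1)}\in X$, and $\|W\|_X\le CC_0\,(k^{1/2-\alpha-\sigma}+k^{-2\alpha})$.
\end{lemma}

\begin{proof}
We may take $C_0=1$.

{\bf Step 1.} Let $K_w$ be the inverse Fourier transform of $1/(|\xi|^{2\alpha}+w)$. For $x>0$, rotate both halves of the real $\xi$-axis onto the positive imaginary axis. Since $\theta<\pi/2$, exactly one pole is crossed, at $ke^{i\theta}$ or at $-ke^{-i\theta}$. We obtain
\begin{equation}\label{Kw}
K_w(x)=a_we^{-p_w|x|}+\int_0^\infty e^{-r|x|}n_w(r)\,dr,
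\end{equation}
where $|a_w|=k^{1-2\alpha}/(2\alpha)$, $|p_w|=k$, $|\arg p_w|=\pi/2-\theta$, and
\[
n_w(r)=\frac{\sin\pi\alpha}\pi\,\frac{r^{2\alpha}}{(w+r^{2\alpha}e^{i\pi\alpha})(w+r^{2\alpha}e^{-i\pi\alpha})}.
\]
Since $\pi\alpha+\pi\gamma/2\ne\pi$, we have $|n_w(r)|\le Cr^{2\alpha}(k+r)^{-4\alpha}$.

{\bf Step 2.} Let $\mathcal T$ be the space of $C^2$ functions with $\|\phi\|_*=\sup(1+x^2)(|\phi|+|\phi'|+|\phi''|)<\infty$. Because $2\alpha>1$, we have $|(-\Delta)^\alpha\phi|\le C\|\phi\|_*/(1+x^2)$. Thus $h(\phi)=\int_\R W\,L_w\phi$ is a continuous functional on $\mathcal T$. By \eqref{Wbound}, for $L>0$,
\begin{equation}\label{hscale}
|h(\phi(L\,\cdot))|\le C(L^{2\alpha}+k^{2\alpha})L^{-1}(k^{-1}+L^{-1})^\alpha\|\phi\|_*\le C(k^{2\alpha}L^{-1-\alpha}+k^{-\alpha}L^{2\alpha-1})\|\phi\|_* .
\end{equation}

Let $\chi$ be smooth, equal to $1$ near $(-\infty,0]$ and to $0$ near $[1,\infty)$. For $\re p>0$ define
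\[
H_0(p)=h(e^{px}\chi(x)),\qquad H_1(p)=h(e^{p(1-x)}\chi(1-x)).
\]
These values do not depend on $\chi$, since $h$ vanishes on $C_c^\infty(0,1)$. Let $p>0$ or $p=p_w$. If $|p|\ge1$, replace $\chi$ by $\chi(|p|\,\cdot)$ and use \eqref{hscale} with $L=|p|$. If $p<1$, use it with $L=1$. The same argument works at the end $x=1$. We get
\begin{equation}\label{Hbound}
|H_j(p)|\le C\begin{cases}k^{2\alpha}|p|^{-2},&|p|\le1,\\ k^{2\alpha}|p|^{-1-\alpha},&1\le|p|\le k,\\ k^{-\alpha}|p|^{2\alpha-1},&|p|\ge k.\end{cases}
\end{equation}

{\bf Step 3.} Let $\eta\in C_c^\infty(0,1)$. The smooth function $\phi=K_w*\eta$ belongs to $\mathcal T$, and $L_w\phi=\eta$. Choose $\chi$ so that $\chi$ and $\chi(1-\cdot)$ are supported strictly to the left and strictly to the right of the support of $\eta$. Then
\[
\langle W,\eta\rangle=h(\phi)=h(\chi\phi)+h(\chi(1-\cdot)\phi).
\]
Insert \eqref{Kw}. The integrals in $r$ converge in $\mathcal T$: the norm of the integrand is $O(r^{2\alpha-2})$ at $0$ and decays exponentially at infinity. With $x_0=x$ and $x_1=1-x$, we find for $0<x<1$ that
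\[
W(x)=\sum_{j=0}^1\Big(a_wH_j(p_w)e^{-p_wx_j}+\int_0^\infty e^{-rx_j}n_w(r)H_j(r)\,dr\Big).
\]

By Lemma \ref{bergman}(c) and \eqref{Hbound}, the first term has $X$-norm at most $Ck^{1-2\alpha}k^{\alpha-1}k^{1/2-\sigma}$. The integral has $X$-norm at most
\[
Ck^{-2\alpha}\int_0^1r^{2\alpha-2}dr+Ck^{-2\alpha}\int_1^kr^{\alpha-1-\sigma}dr+Ck^{-\alpha}\int_k^\infty r^{-1-\sigma}dr .
\]
The middle integral is bounded if $\sigma>\alpha$, and equals $\log k$ if $\sigma=\alpha$. Since $\sigma\ge\alpha$, the estimate follows.
\end{proof}

\subsection{Comparison with the half-line solutions}

In case \eqref{F} let $u_w^j=(I+wG)^{-1}\mathfrak m_j$. In case \eqref{S} let $u_w^j=\Dr^\alpha_{0^+}y$, where $y\in H^\alpha_{0^+}$ solves
\begin{equation}\label{stationary}
\langle\Dr^\alpha_{0^+}y,\Dr^\alpha_{0^+}\varphi\rangle+w\langle y,\varphi\rangle=(\mathcal O\varphi)_j\qquad\text{for all }\varphi\in H^\alpha_{0^+}.
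\end{equation}
Put $\mathbf B_n=\sqrt{\mu_n}\,\mathbf b_n$ in case \eqref{S} and $\mathbf B_n=\mathbf b_n$ in case \eqref{F}. In both cases
\begin{equation}\label{ucoef}
\langle u_w^j,\psi_n\rangle=\frac{\mathbf B_{n,j}}{\mu_n+w},\qquad n\ge1 .
\end{equation}

\begin{lemma}\label{comparison}
For $j=0,1$ we have $u_w^j-Z_w^j\in X$ and $\|u_w^j-Z_w^j\|_X\le C(k^{1/2-\alpha-\sigma}+k^{-2\alpha})$.
\end{lemma}

\begin{proof}
Write $u=u_w^j$ and $Z=Z_w^j$. We extend $u-Z$ to a function $W$ on $\R$ that satisfies the hypotheses of Lemma \ref{extension}, with $C_0$ independent of $\tau$.

{\bf Step 1: case \eqref{F}.} By symmetry, take $j=0$. Extend $u$ by zero outside $(0,1)$ and $Z$ by zero for $x<0$, and let $W=u-Z$. Both functions are annihilated by $L_w$ in $(0,1)$. Their singular parts $\omega$ cancel by Lemma \ref{profiles}(b), so $W\in H^\alpha(\R)$.

Let $\chi$ be smooth, equal to $0$ for $x\le1/3$ and to $1$ for $x\ge2/3$. Then $W+\chi Z\in V$. Lemma \ref{profiles}(a) and Cauchy's estimate give $\|\chi Z\|_{H^1(\R)}\le Ck^{-3\alpha}$. Test the equation with the conjugate of $W+\chi Z$ and use $\re w\ge0$. This yields
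\[
\|W\|_\infty\le C\|W\|_{H^\alpha(\R)}\le C|w|^{1/2}\|\chi Z\|_{H^1(\R)}\le Ck^{-2\alpha},
\]
which implies \eqref{Wbound}.

{\bf Step 2: the extension in case \eqref{S}.} Taking $\varphi\in JL^2$ and then $\varphi=\omega$ in \eqref{stationary} gives $u=j-wJ^*y$ and $u(0)=1-j$. Define $Y$ on $\R$ by
\[
wY(x)=-\frac{\kappa^\alpha U_0(\kappa x)}{U_\alpha(0)}\one_{x>0}\quad(j=0),\qquad wY(x)=\kappa^\alpha U_{1+\alpha}(\kappa(1-x))\one_{x<1}\quad(j=1).
\]
By Lemma \ref{profiles}(b), $Z=j-wI_-^\alpha Y$ and $\Dr_+^\alpha Y=Z$ in $(0,1)$. Set $g=y\one_{(0,1)}-Y$ and $W=-wI_-^\alpha g$. In $(0,1)$ we then have $W=u-Z=\Dr^\alpha_+g$.

Split $g=\eta-Y_{\rm e}$, where $\eta=(y-Y)\one_{(0,1)}\in L^2$ and $Y_{\rm e}=Y\one_{\R\setminus(0,1)}$. Accordingly,
\[
W=W_1+W_2,\qquad W_1=-wI_-^\alpha\eta,\qquad W_2=wI_-^\alpha Y_{\rm e}.
\]
Lemma \ref{profiles}(a) gives the following bounds.
\begin{itemize}
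\item If $j=0$, then $|wY_{\rm e}|\le C|w|^{-1}x^{-1-2\alpha}\one_{x>1}$. Hence $|W_2|\le C/|w|$ on $\R$, and $\Dr_+^\alpha Y_{\rm e}=0$ in $(0,1)$. Also $W(0)=0$.
\item If $j=1$, then $|wY_{\rm e}|\le C(1-x)^{-\alpha}\one_{x<0}$. Hence $|W_2|\le C|x|^\alpha\one_{x<0}$, and $|\Dr_+^\alpha Y_{\rm e}|\le C|w|^{-1}x^{-\alpha}$ in $(0,1)$. Also $|W(0)|=|U_1(\kappa)|\le C/|w|$.
\end{itemize}
In both cases $W_2$ satisfies \eqref{Wbound}. For $\phi\in C_c^\infty(0,1)$, Fubini's theorem and the identity $I_+^\alpha(-\Delta)^\alpha\phi=\Dr_-^\alpha\phi$ give
\[
\int_\R W(-\Delta)^\alpha\phi=-w\int_\R g\,\Dr_-^\alpha\phi=-w\int_\R W\phi .
\]
This is the required equation.

{\bf Step 3: the estimate of $W_1$.} By Step 2, in $(0,1)$,
\[
\Dr^\alpha_{0^+}\eta=W_1+R,\qquad|R(x)|\le C|w|^{-1}x^{-\alpha},\qquad|W_1(0)|\le C|w|^{-1},\qquad W_1(1)=0,
\]
where $R=W_2+\Dr_+^\alpha Y_{\rm e}$. Put $\mathcal N=k^\alpha\|\eta\|+\|W_1\|$, with norms in $L^2(0,1)$. We have $\eta=c\,\omega+J(W_1+R)$, and taking $L^1$ norms gives $|c|\le C(\mathcal N+|w|^{-1})$. Pair this identity with $-\overline{w\eta}$ and use $W_1=-wJ^*\eta$. We obtain
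\[
\bar w\|\eta\|^2+\|W_1\|^2=-c\,\overline{W_1(0)}-\langle R,\overline{W_1}\rangle .
\]

By \eqref{holder}, $|W_1(x)|\le C|w|^{-1}+Ck^\alpha\mathcal Nx^{\alpha-1/2}$. We use this for $x<1/k$ and the Cauchy--Schwarz inequality for $x>1/k$, and find
\[
\int_0^1x^{-\alpha}|W_1|\,dx\le C(|w|^{-1}+k^{\alpha-1/2}\mathcal N).
\]
Since $\re w\ge0$, it follows that $\mathcal N^2\le C|w|^{-1}(|w|^{-1}+k^{\alpha-1/2}\mathcal N)$. Thus $\mathcal N\le Ck^{-\alpha-1/2}$ and $|w|\|\eta\|\le Ck^{-1/2}$. A second use of \eqref{holder} gives
\[
|W_1(x)|\le C|w|^{-1}+Ck^{-1/2}|x-l|^{\alpha-1/2},\qquad x\in\R,\quad l=0,1 .
\]
So $W_1$ also satisfies \eqref{Wbound}.
\end{proof}

\subsection{Characterization of the reachable space}

The last ingredient concerns the Green operator.

\begin{lemma}\label{green}
$G$ is compact on $\Hol$, and $G(\Hol)$ is dense in $X$.
\end{lemma}

\begin{proof}
The polynomials $\mathcal P$ are dense in $\Hol$, and $J^*\mathcal P=(1-z)^\alpha\mathcal P$. By Lemma \ref{bergman}(b), the density claim follows once the closure of $G\mathcal P$ in $\Hol$ contains $\Hol_0$.

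In case \eqref{F}, the operator
\[
z^{-2\alpha}J(z^\alpha f)=\frac1{\Gamma(\alpha)}\int_0^1(1-t)^{\alpha-1}t^\alpha f(tz)\,dt
\]
is bounded on $\Hol$ and maps $\mathcal P$ onto $\mathcal P$. By \eqref{GF} and Lemma \ref{Jcompact}, $G$ is compact and $G\mathcal P=z^\alpha(1-z)^\alpha\mathcal P$. The closure of this set contains $z(1-z)\mathcal P$, and hence $\Hol_0$.

In case \eqref{S}, compactness follows from \eqref{GS} and Lemma \ref{Jcompact}. The closure of $J\mathcal P=z^\alpha\mathcal P$ consists of all functions in $\Hol$ vanishing at $0$, so it contains $z^\epsilon\mathcal P$ for $\epsilon>0$. For $f\in\mathcal P$, $J^*(z^\epsilon f)\to J^*f$ pointwise as $\epsilon\downarrow0$, and hence uniformly by compactness. Thus the closure of $J^*J\mathcal P$ contains $(1-z)^\alpha\mathcal P$, and hence $\Hol_0$. Finally, $\Pi$ is bounded on $\Hol$ and is the identity on $\Hol_0$.
\end{proof}

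\begin{proof}[Proof of Theorem \ref{main}]
{\bf Step 1: reduction to sequences.} In case \eqref{S}, the eigenvalue $\lambda_0=q$ is simple and $\mathbf b_0\ne0$. By Proposition \ref{moment}(b), $y_0(T)$ can be prescribed without changing the other coefficients. In both cases we may therefore restrict attention to $n\ge1$.

Apply Proposition \ref{moment}(a) to the distinct values of $(\lambda_n)_{n\ge1}$, with $c=-q$. The sequences $(\sqrt{\mu_n}\,y_n(T))$ in case \eqref{S}, and $(y_n(T))$ in case \eqref{F}, then fill exactly the space
\[
\mathcal S=\Big\{\Big(\sum_{j=0}^1\int_{|\tau|>1}\frac{\mathbf B_{n,j}\,g_j(\tau)}{\mu_n+w_\tau}\,d\tau\Big)_{n\ge1}:\ g_0,g_1\in L^2(\R)\Big\}.
\]
Next apply the proposition to the distinct values of $(\mu_n)_{n\ge1}$, with $c=0$. It shows that $\mathcal S$ is invariant under multiplication by $1/\mu_n$. It also shows that $\mathcal S$ contains the coefficients of every eigenfunction of $G$, because the vectors $\mathbf B_n$ belonging to one eigenvalue are linearly independent by Lemma \ref{spectral}(b).

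{\bf Step 2: finite codimension.} For $g_j$ with compact support in $\R\setminus\{0\}$, let
\[
\Phi(g_0,g_1)=\sum_{j=0}^1\int_{|\tau|>1}g_j(\tau)\,u^j_{w_\tau}\,d\tau .
\]
The operator $\Phi-\Phi_0$ has an $X$-valued kernel. For $|\tau|\le1$ the kernel is $-Z^j_{w_\tau}$, which is bounded in $X$ by Lemma \ref{profiles}(a). For $|\tau|>1$ it is $u^j_{w_\tau}-Z^j_{w_\tau}$. Since $k=|\tau|^{\gamma/(2\alpha)}$ and $\sigma\ge\alpha/\gamma$, Lemma \ref{comparison} bounds its norm by
\[
C\big(|\tau|^{-\frac12-\frac{\gamma(2\alpha-1)}{4\alpha}}+|\tau|^{-\gamma}\big),
\]
which is square integrable. The kernel is measurable, because its pairings with the $\psi_n$ are measurable and these separate the points of $X$. Hence $\Phi-\Phi_0$ is a Hilbert--Schmidt operator.

By Proposition \ref{halfline}, $\Phi:L^2(\R)^2\to X$ is therefore a compact perturbation of a surjection. Its range $\mathcal Y$ is closed and has finite codimension. By \eqref{ucoef} and continuity, the coefficient sequences of the elements of $\mathcal Y$ fill $\mathcal S$. Thus every reachable state has a profile in $X$, and by Lemma \ref{spectral}(c),
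\begin{equation}\label{Y}
\mathcal Y=\{f\in X:\ (\langle f,\psi_n\rangle)_n\in\mathcal S\}.
\end{equation}

{\bf Step 3: the codimension is zero.} Suppose that the annihilator $\mathcal Y^\perp\subset X'$ is nontrivial. It is finite-dimensional, and we identify its elements with their restrictions to the dense subspace $\Hol$. By \eqref{Y} and Step 1, $G$ maps $\mathcal Y\cap\Hol$ into itself. For $\ell\in\mathcal Y^\perp$, the functional $\ell\circ G$ thus vanishes on the common kernel in $\Hol$ of a basis of $\mathcal Y^\perp$. So it belongs to $\mathcal Y^\perp$.

Consequently there are $\ell\in\mathcal Y^\perp\setminus\{0\}$ and $\zeta\in\C$ with $\ell\circ G=\zeta\ell$ on $\Hol$. The density in Lemma \ref{green} gives $\zeta\ne0$. Let $\mathcal E=\ker(G-\zeta)\subset\Hol$. Since $G$ is compact, the $\zeta$-eigenspace of its transpose has the same finite dimension as $\mathcal E$. By symmetry of $G$, that eigenspace contains the functionals $\langle\cdot,\phi\rangle$ with $\phi\in\mathcal E$. It therefore consists of them, and $\ell=\langle\cdot,\phi\rangle$ for some $\phi\in\mathcal E\setminus\{0\}$.

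The function $\phi^*(z)=\overline{\phi(\bar z)}$ lies in $\Hol$ and is an eigenfunction of $G$. By Step 1 and \eqref{Y}, it belongs to $\mathcal Y$. Then $0=\ell(\phi^*)=\int_0^1|\phi|^2$, a contradiction. Hence $\mathcal Y=X$.

The equivalence of norms follows from the closed graph and open mapping theorems.
\end{proof}

\subsection{Initial data driven to zero, and sharpness}

The next statement concerns the terminal condition $y(T)=0$. For $\gamma<1$ this is weaker than remaining at rest after $T$; see \cite{LZ}.

\begin{corollary}\label{null}
Under the assumptions of Theorem \ref{main}, let $\gamma<1$ and $y^0\in L^2(0,1)$. There is a control with $y(T)=0$ if and only if
\[
I^\alpha_{1^-}y^0\in\B_\sigma(\Omega)\ \text{ in case \eqref{S}},\qquad Gy^0\in\B_\sigma(\Omega)\ \text{ in case \eqref{F}}.
\]
\end{corollary}

\begin{proof}
By \eqref{duhamel}, such a control exists exactly when $(E_{\gamma,1}(-\lambda_nT^\gamma)y_n^0)_n\in\mathcal R_T$. The mode $n=0$ plays no role. By Proposition \ref{moment}(c) with $c=-q$, the condition is equivalent to reachability of $(y_n^0/\mu_n)_{n\ge1}$. This state has profile $Gy^0$ in case \eqref{F} and $J^*(y^0-y_0^0\varphi_0)$ in case \eqref{S}. Since $J^*\varphi_0\in\Hol$, Theorem \ref{main} gives the result.
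\end{proof}

For example, every polynomial can be driven to zero in any time. On the other hand, for $0\ne\chi\in C_c^\infty(0,1)$, the smooth data $\Dr_-^\alpha\chi$ in \eqref{S} and $(-\Delta)^\alpha\chi$ in \eqref{F} can never be driven to zero when $\gamma<1$.

Without \eqref{H}, no description independent of $T$ is possible.

\begin{proposition}\label{sharp}
Let $1/2<\alpha<1$, $1/2<\gamma\le1$ and $2\alpha+\gamma\le2$. Then, for both \eqref{S} and \eqref{F}, $\mathcal R_T\subsetneq\mathcal R_{T'}$ whenever $0<T<T'$.
\end{proposition}

\begin{proof}
The inclusion is clear from \eqref{duhamel}. Suppose equality holds, and let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\C^2$. Then there are $g^0,g^1\in L^2(0,T)^2$ such that the entire functions
\[
F^j(\lambda)=\mathbf e_j\int_0^{T'}e_\lambda\,dt-\int_0^Te_\lambda g^j\,dt
\]
satisfy $\mathbf b_n\cdot F^j(\lambda_n)=0$ for all $n$. By Lemma \ref{spectral}(b), $\mathbf b_n\ne0$ and the eigenvalues have multiplicity at most two. So $F=\det(F^0,F^1)$ vanishes at every $\lambda_n$.

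The standard bounds for Mittag-Leffler functions \cite[Chapter 1]{Po} show that $F(\lambda)/(1+\lambda)^2$ is bounded in $|\arg\lambda|<\pi(2-\gamma)/2$. By Lemma \ref{spectral}(a), $\sum\lambda_n^{-1/(2-\gamma)}=\infty$. The Blaschke condition in this sector fails, so $F\equiv0$.

Now let $\lambda=-s^\gamma$ and $s\to+\infty$. Then $\int_0^{T'}e_\lambda\,dt\sim e^{sT'}/(\gamma s^\gamma)$, while $\|e_\lambda\|_{L^2(0,T)}=O(se^{sT})$. Hence $F(-s^\gamma)\ne0$ for large $s$, a contradiction.
\end{proof}

\section{The reachable space in a general star graph}\label{sec6}

We return to the system of \cite{MMW} with zero source. On the edges $(a,b_i)$, $i=1,\dots,N$, it reads
\begin{equation}\label{star}
\left\{\begin{array}{l}
\Dc_t^\gamma y^i+\Dc^\alpha_{b_i^-}(\beta^i\Dr^\alpha_{a^+}y^i)+q^iy^i=0,\qquad y^i(0,\cdot)=y^{0,i},\\[2pt]
I^{1-\alpha}_{a^+}y^1(\cdot,a)=\dots=I^{1-\alpha}_{a^+}y^N(\cdot,a),\qquad\sum_i\beta^i\Dr^\alpha_{a^+}y^i(\cdot,a)=0,\\[2pt]
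I^{1-\alpha}_{a^+}y^1(\cdot,b_1)=0,\qquad I^{1-\alpha}_{a^+}y^i(\cdot,b_i)=v^i\quad(2\le i\le m),\\[2pt]
\beta^i\Dr^\alpha_{a^+}y^i(\cdot,b_i)=v^i\quad(m<i\le N).
\end{array}\right.
\end{equation}
The coefficients $\beta^i\in C[a,b_i]$ and $q^i\in L^\infty(a,b_i)$ have positive lower bounds. Let $\mathcal A$ be the positive self-adjoint operator in $\mathbb L^2=\prod_iL^2(a,b_i)$ associated with the homogeneous conditions \cite[Section 4]{MMW}, and let $(\lambda_n,\varphi_n)$ be its eigenpairs. The very-weak solution satisfies \eqref{duhamel}. Here $\mathbf b_n\in\R^{N-1}$ has components $-(\beta^i\Dr^\alpha_{a^+}\varphi_n^i)(b_i)$ for $2\le i\le m$ and $I^{1-\alpha}_{a^+}\varphi_n^i(b_i)$ for $i>m$.

\begin{theorem}
Let $1/2<\alpha<1$, $1/2<\gamma\le1$ and $2\alpha+\gamma>2$. For every $T>0$, the reachable space of \eqref{star} is
\[
\mathcal R=\Big\{\Big(\int_{|\tau|>1}\frac{\mathbf b_n\cdot g(\tau)}{\lambda_n+(i\tau)^\gamma}\,d\tau\Big)_n:\ g\in L^2(\R)^{N-1}\Big\}.
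\]
If $\gamma<1$, a datum $y^0\in\mathbb L^2$ can be driven to $y(T)=0$ if and only if $\mathcal A^{-1}y^0\in\mathcal R$.
\end{theorem}

\begin{proof}
Up to finitely many dimensions, the form domain of $\mathcal A$ embeds in $\prod_iH^\alpha(a,b_i)$. The min-max principle gives $\lambda_n\ge C^{-1}n^{2\alpha}$. Apply parts (a) and (c) of Proposition \ref{moment}, with $c=0$, to each component of the integral in \eqref{duhamel}.
\end{proof}

\section{Concluding remarks}\label{sec7}

For a single edge with constant coefficients and controls at both ends, the two fractional orders determine both the angle of the rhombus and the weight of the Bergman space. The rhombus opens to a vertical strip as $2\alpha+\gamma$ decreases to $2$, and from that point on the reachable space depends on the control time.

The explicit description uses scale invariance on the half-line and a control at each end. On the star graph we have only the spectral description of Section \ref{sec6}. An explicit one would have to express the compatibility conditions at uncontrolled vertices, which the controls also affect through the nonlocal tails. We leave this open, together with the case of analytic variable coefficients.

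\end{document}
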